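\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\xb}{\bar{\boldsymbol{x}}}

\begin{document}
\title{Symmetric State-Dependent Network Dynamics on the Line: Conditions for Convergence under Arbitrary Update Schedules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study multiagent dynamics in which two agents are linked whenever a symmetric measurement of their states is nonpositive. Each agent takes gradient steps on the sum of its private cost and the measurements of its current links. For functions that have bounded second derivatives and attain their minima, Etesami proved convergence when the measurements are convex, the private costs are strictly convex, and all agents move simultaneously with a prescribed step. We show that for scalar states no assumption on the schedule is needed: at every time, each agent may use any step between zero and twice the prescribed one. We also weaken the convexity assumption. Every trajectory with a cluster point converges if the functions are convex and the cost of each linked agent is strictly convex in its own state, which allows zero private costs. The same holds without convexity if the partial critical sets of the fixed-network costs are totally disconnected. The difficulty is that the two ends of a link may act on different networks, and we resolve it with a level-crossing argument that recovers a single undirected network. Finally, we show that the result fails for vector states, already in the plane, and that it fails for scalar states under convexity alone.
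\end{abstract}

\section{Introduction}

In many multiagent systems, the states of the agents decide who interacts with whom, and those interactions in turn move the states. The analysis of such systems usually assumes that the agents share a clock and respond at comparable speeds. That assumption is hard to justify in several of the applications behind the models.

\smallskip
\noindent\emph{-- Opinion formation}: People listen to those whose views are close to their own \cite{hk}. However, a person may be receptive on one day and then ignore all advice for a long time.

\smallskip
\noindent\emph{-- Vehicle platoons}: Vehicles on a road exchange information with those in radio range. Each has its own control cycle and may lower its gain or pause its corrections.

\smallskip
\noindent\emph{-- Distributed computation}: Processors run at different speeds and may be suspended without notice \cite{bt}. If the coupling between their variables depends on the current values, it can change while a processor waits.

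\smallskip
In each case, a link can be present whenever one of its ends moves and absent whenever the other does. A network that is undirected at every instant can therefore act like a directed one, and directed state-dependent networks can oscillate forever \cite{et}. In this paper, we ask whether the order and speed of the updates can destroy convergence. For the class of dynamics introduced in \cite{etesami}, the answer depends on the dimension of the agents' states.

\subsection{Related Work}

A standard example of state-dependent network dynamics is the Hegselmann--Krause (HK) model \cite{hk}, which has a truncated quadratic Lyapunov function \cite{rmf}. Etesami \cite{etesami0,etesami} interpreted such dynamics as block coordinate descent in the state and the network, and extended them to nonlinear interactions. In that framework, agent $i$ has a private cost $f_i$ and measurement functions $g_{ij}$, and its neighbors at state $\x\in\R^n$ are $N_i(\x)=\{j\neq i: g_{ij}(x_i,x_j)\le 0\}$. Our starting point is the following result.

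\begin{theorem}[{\cite[Theorem 3]{etesami}}]\label{thm:old}
Let $f_i$ and $g_{ij}$ be twice differentiable functions that attain their minima, with $g_{ij}(x_i,x_j)=g_{ji}(x_j,x_i)$ and with second partial derivatives bounded by $m$ in absolute value.\footnote{For $g_{ij}$, the statement in \cite{etesami} displays the mixed derivative. Its proof uses the same bound on the pure second derivatives.} Along the dynamics
\[
x_i^{k+1}=x_i^k-\frac{f_i'(x_i^k)+\sum_{j\in N_i(\x^k)}\partial_i g_{ij}(x_i^k,x_j^k)}{2m(|N_i(\x^k)|+1)},\qquad i=1,\dots,n,
\]
the function $V(\x)=\sum_i f_i(x_i)+\sum_{i<j}\min\{g_{ij}(x_i,x_j),0\}$ decreases by at least $m\|\x^{k+1}-\x^k\|^2$ at step $k$. If all $g_{ij}$ are convex and all $f_i$ are strictly convex, then $\x^k$ converges.
\end{theorem}

Theorem \ref{thm:old} has three restrictions that concern us. 1) Every agent moves at every time. 2) The step sizes are prescribed. 3) Every private cost is strictly convex, whereas the HK model has $f_i=0$. Its proof shows that the gradient of the total cost on the current network tends to zero, so that every cluster point belongs to a finite set of minimizers. Both conclusions can fail as soon as two agents take turns (Example \ref{ex:leap}).

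More flexible schedules have been studied for linear averaging. Etesami and Ba\c{s}ar \cite{eb} analyzed the HK model with one random agent updating at a time. Chazelle and Wang \cite{cw} introduced inertial HK systems, in which agents choose their inertia freely at each step, and our schedules are modeled on theirs. They bounded the sum of the squared displacements and proved convergence of HK systems with closed-minded agents. Li \cite{li} gave sufficient conditions on time-varying inertia for convergence. General theorems on reciprocal averaging \cite{lorenz,ht} require the influences in opposite directions to be comparable. These works rely on each new state being an average of old states, which need not hold in Theorem \ref{thm:old}.

In optimization, the classical theory of totally asynchronous iterations rests on monotonicity or on contraction in a maximum norm \cite{bt}. Results on block coordinate descent such as \cite{tseng,xy} require every block to be updated within a bounded time and impose regularity on the coupling between blocks. Here the coupling terms $\min\{g_{ij},0\}$ have concave kinks. The Kurdyka--\L{}ojasiewicz framework \cite{abs} needs a subgradient that is bounded by a multiple of the step, and that fails in Example \ref{ex:leap}. Dao and Tam \cite{dt} treat minima of finitely many convex functions, using maps that are nonexpansive in one common norm. We do not know of an earlier convergence theorem for the nonlinear dynamics of Theorem \ref{thm:old} under arbitrary schedules.

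\subsection{Contributions and Organization}

We consider scalar states, symmetric measurements, and bounded second derivatives. Each agent may use any step between zero and twice that of Theorem \ref{thm:old}. The steps may be chosen by an adversary, may tend to zero, and may vanish for arbitrarily long periods. Our main result, Theorem \ref{thm:main}, shows that every trajectory with a cluster point converges under either of two hypotheses. The first is convexity, together with strict convexity of each linked agent's cost in its own state. The second involves no convexity and asks that certain sets of partial critical points be totally disconnected. The assumptions for convergence in Theorem \ref{thm:old} imply both hypotheses and also boundedness, so they give convergence under every schedule. We prove a uniform statement as well: starting from a compact set, moving a given distance requires a decrease of $V$ that is bounded below independently of the schedule.

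Section \ref{sec:model} formulates the problem. Section \ref{sec:lyap} refines the Lyapunov inequality by keeping the decrease caused by link switches. Section \ref{sec:level} contains the level-crossing argument, and Section \ref{sec:main} proves the main theorem. In Section \ref{sec:counter}, we show that neither scalar states nor the strictness in the first hypothesis can be dropped. Section \ref{sec:concl} concludes the paper.

\subsection{Notation}

We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $\partial_i$ for the derivative with respect to $x_i$. We abbreviate $g_{ij}(x_i,x_j)$ to $g_{ij}(\x)$. Graphs on $[n]$ are undirected and are identified with their edge sets, and $\triangle$ denotes the symmetric difference. The projection of $C\subseteq\R^n$ on coordinate $i$ is $\pi_i(C)$. A set is \emph{totally disconnected} if it has no connected subset with more than one point. Compact sets converge in the Hausdorff metric. We use the fact that every uniformly bounded sequence of nonempty compact sets has a convergent subsequence.

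\section{Problem Formulation}\label{sec:model}

There are $n$ agents with states $x_i\in\R$. Until Section \ref{sec:counter}, we assume that $f_i:\R\to\R$ and $g_{ij}:\R^2\to\R$ are twice differentiable, that $g_{ij}(x_i,x_j)=g_{ji}(x_j,x_i)$, and that all their second partial derivatives are at most $m>0$ in absolute value. The network at state $\x$ is $\mathcal G(\x)=\{\{i,j\}:g_{ij}(\x)\le0\}$. For a graph $G$ and a set $N\subseteq[n]\setminus\{i\}$, let
\[
h_G(\x)=\sum_i f_i(x_i)+\sum_{\{i,j\}\in G}g_{ij}(\x),\qquad
F_{i,N}(\x)=f_i'(x_i)+\sum_{j\in N}\partial_ig_{ij}(\x).
\]
Thus $V(\x)=h_{\mathcal G(\x)}(\x)$, and $\partial_ih_G=F_{i,N}$ when $N$ is the set of neighbors of $i$ in $G$. We study the dynamics
\begin{equation}\label{eq:dyn}
x_i^{k+1}=x_i^k-\theta_i^k\,\frac{F_i^k}{m(|N_i(\x^k)|+1)},\qquad F_i^k:=F_{i,N_i(\x^k)}(\x^k),\qquad i\in[n].
\end{equation}

\begin{definition}
A \emph{schedule} is any family of numbers $\theta_i^k\in[0,1]$. A \emph{trajectory} is an infinite sequence that satisfies \eqref{eq:dyn} for some schedule. A \emph{run} is a finite such sequence $\x^0,\dots,\x^T$, and its \emph{cost} is $V(\x^0)-V(\x^T)$.
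\end{definition}

The schedule $\theta_i^k\equiv\frac12$ gives the dynamics of Theorem \ref{thm:old}, while $\theta_i^k=0$ means that agent $i$ does not move at time $k$. An agent that moves uses the current states of its neighbors, so there are no communication delays. We will use one of the following hypotheses.

\begin{itemize}
\item[(H1)] All $f_i$ and $g_{ij}$ are convex. Moreover, for every ordered pair $(i,j)$ such that $g_{ij}$ is not everywhere positive, and for every $x_j$, the function $x_i\mapsto f_i(x_i)+g_{ij}(x_i,x_j)$ is strictly convex.
\item[(H2)] For every graph $G$, every nonempty $S\subseteq[n]$, and every $\y\in\R^n$, the \emph{partial critical set}
\[
Z(G,S,\y)=\{\x:\ \partial_ih_G(\x)=0\ \ \forall i\in S,\quad x_j=y_j\ \ \forall j\notin S\}
\]
is totally disconnected.
\end{itemize}

As an illustration, take $f_i=0$, $g_{ij}=\frac12((x_i-x_j)^2-\epsilon^2)$, and $m=1$. Then \eqref{eq:dyn} is the inertial HK model \cite{cw},
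\begin{equation}\label{eq:hk}
x_i^{k+1}=(1-\theta_i^k)x_i^k+\theta_i^k\,\frac{x_i^k+\sum_{j\in N_i(\x^k)}x_j^k}{|N_i(\x^k)|+1}.
\end{equation}
It satisfies (H1), although none of its functions $h_G$ is strictly convex.

\section{Lyapunov Analysis under Arbitrary Schedules}\label{sec:lyap}

In the block coordinate descent view of \cite{etesami}, each iteration lowers $V$ twice, once through the states and once through the network. The proof of Theorem \ref{thm:old} discards the second decrease. We keep it, because it limits how far a pair of agents can overshoot the threshold at which their link switches. Write $\Delta_i^k=x_i^{k+1}-x_i^k$ and $\mathcal G_k=\mathcal G(\x^k)$.

\begin{lemma}\label{lem:energy}
For every schedule, $V(\x^k)-V(\x^{k+1})\ge\frac m2\|\x^{k+1}-\x^k\|^2$, and
\begin{equation}\label{eq:energy}
V(\x^k)-V(\x^{k+1})\ \ge\ \frac1{2n}\sum_i|F_i^k\Delta_i^k|+\sum_{\{i,j\}\in\mathcal G_k\triangle\mathcal G_{k+1}}|g_{ij}(\x^{k+1})|.
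\end{equation}
\end{lemma}

\begin{proof}
Let $n_i=|N_i(\x^k)|$. The remainder in the first-order Taylor expansion is at most $\frac m2(\Delta_i^k)^2$ for $f_i$, and at most $\frac m2(|\Delta_i^k|+|\Delta_j^k|)^2\le m(\Delta_i^k)^2+m(\Delta_j^k)^2$ for $g_{ij}$. By \eqref{eq:dyn}, we have $F_i^k\Delta_i^k\le0$ and $m(n_i+1)|\Delta_i^k|\le|F_i^k|$. Therefore,
\[
h_{\mathcal G_k}(\x^k)-h_{\mathcal G_k}(\x^{k+1})
\ge\sum_i\Big(|F_i^k\Delta_i^k|-m\big(n_i+\tfrac12\big)(\Delta_i^k)^2\Big)
\ge\sum_i\frac{|F_i^k\Delta_i^k|}{2(n_i+1)}.
\]
Each term of the last sum is at least $\frac1{2n}|F_i^k\Delta_i^k|$ and at least $\frac m2(\Delta_i^k)^2$. A link that disappears has $g_{ij}(\x^{k+1})>0$, and a link that appears has $g_{ij}(\x^{k+1})\le0$. Hence $h_{\mathcal G_k}(\x^{k+1})-V(\x^{k+1})$ equals the second sum in \eqref{eq:energy}, and both claims follow.
\end{proof}

Lemma \ref{lem:energy} says nothing about the force $F_i^k$ on an agent that is not moving. That force can stay large even when the schedule is periodic.

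\begin{example}\label{ex:leap}
Let $n=2$, $m=1$, $f_1(x_1)=\frac12x_1^2-x_1$, $f_2(x_2)=\frac12x_2^2$, and $g_{12}(\x)=x_1-x_2$. At even times only agent 1 moves, with $\theta_1^k=1$. At odd times only agent 2 moves, with $\theta_2^k=\frac12$. From $\x^0=(-3,-2)$ we get $\x^1=(-\frac32,-2)$ and $\x^2=\frac12\x^0$, and the pattern repeats. The link is present whenever agent 1 moves and absent whenever agent 2 moves. The trajectory tends to $(0,0)$, while the two functions $h_G$ have their minimizers at $(1,0)$ and $(0,1)$. Moreover, $\|\nabla V(\x^k)\|\ge1$ for all $k$.
\end{example}

We therefore give up on locating the cluster points in advance. Instead, we study the sets along which the state can travel at vanishing cost.

\begin{definition}
A compact set $C\subset\R^n$ with more than one point is \emph{free} if it is the limit of the sets of points of a sequence of runs whose costs tend to zero. The runs may have different schedules and initial states.
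\end{definition}

\begin{lemma}\label{lem:free}
(a) Every free set is connected.

(b) If $C$ is free and $U$ is a neighborhood of a point $\x\in C$, then $C\cap U$ contains a free set that contains $\x$.

(c) Suppose that an open set $\mathcal X\subseteq\R^n$ contains no free set. For every compact $K\subset\mathcal X$ and $\epsilon>0$, there is $\delta>0$ such that every run that starts in $K$ and costs less than $\delta$ stays within distance $\epsilon$ of its initial state. Moreover, every trajectory with a cluster point in $\mathcal X$ converges.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:energy}, a consecutive part of a run costs no more than the whole run, and the longest step of a run tends to zero with its cost.

(a) If $C$ split into two nonempty disjoint compact sets, the approximating runs would have to jump the gap between them.

(b) Choose $r>0$ such that the closed ball of radius $r$ around $\x$ lies in $U$ and does not contain $C$. In the approximating runs, choose points that tend to $\x$. Around each chosen point, keep the longest consecutive part of its run that stays in the ball. Eventually this part is preceded or followed by a point outside the ball. A subsequence of the parts therefore converges to a subset of $C\cap U$ that contains $\x$ and a point at distance $r$ from $\x$.

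(c) We may assume that the closed $2\epsilon$-neighborhood of $K$ lies in $\mathcal X$. If no $\delta$ works, there are runs from $K$, with costs tending to zero, that move farther than $\epsilon$ from their initial states. Stop each run the first time this happens. A subsequence then converges to a free set in $\mathcal X$, which is a contradiction.

If a trajectory has a cluster point $\xb\in\mathcal X$, then $V(\x^k)$ decreases to $V(\xb)$. Let $K\subset\mathcal X$ be a closed ball around $\xb$. For each $\epsilon$, there is $k$ with $\x^k\in K$ and $V(\x^k)-V(\xb)<\delta$. All later iterates lie within $\epsilon$ of $\x^k$, so the trajectory is a Cauchy sequence.
\end{proof}

\section{Recovering an Undirected Network Using Level Crossings}\label{sec:level}

An agent that travels at vanishing cost must be nearly in equilibrium with some set of neighbors. As in Example \ref{ex:leap}, the sets used by different agents need not be consistent with one graph. In this section, we show that a consistent choice exists if the agents travel a positive distance. The idea is that agents joined by a link at its threshold have to advance together, so their positions can be compared on a common scale. We follow them as they pass one well-chosen level of that scale, and build the graph along the way. No convexity is used.

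\begin{theorem}\label{thm:structure}
Every free set contains a free set that lies in $Z(G,S,\y)$ for some graph $G$, some nonempty $S\subseteq[n]$, and some $\y\in\R^n$.
\end{theorem}

\begin{proof}
\emph{Step 1: Shrinking the free set.} For a free set $C$, each $\pi_i(C)$ is a compact interval by Lemma \ref{lem:free}(a). We say that $i$ and $j$ are \emph{locked} on $C$ if $x_j=\psi(x_i)$ on $C$, where $\psi$ is continuously differentiable with $\psi'\ne0$ on an open interval containing $\pi_i(C)$. This is an equivalence relation.

The given free set contains a free set $C$ with the following properties, where $S\neq\emptyset$ denotes the set of coordinates that are not constant on $C$.
\begin{itemize}
\item[(P1)] For $i\in S$, the coordinate $x_i$ is nonconstant on every free subset of $C$.
\item[(P2)] Each of the finitely many functions $g_{ij}$, $\partial_ig_{ij}$, and $F_{i,N}$ vanishes either everywhere or nowhere on $C$.
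\item[(P3)] If $i,j\in S$ are locked on a free subset of $C$, then they are locked on $C$.
\end{itemize}
To obtain (P1), pass to a free subset with the fewest nonconstant coordinates. For (P2), take the functions in turn. If one of them is nonzero at some point of the current set, use Lemma \ref{lem:free}(b) to pass to a free subset on which it has no zero. For (P3), pass to a free subset with the most locked pairs in $S$. Each property is inherited by free subsets, so all three hold at the end.

\smallskip
\emph{Step 2: Four kinds of pairs.} Let $i\in S$ and $j\ne i$. By (P2) and connectedness, the pair is of exactly one of the following kinds on $C$:
\[
\begin{array}{ll}
\text{\emph{absent}: } g_{ij}>0, &\qquad \text{\emph{idle}: } g_{ij}=0 \text{ and } \partial_ig_{ij}=0,\\[2pt]
\text{\emph{permanent}: } g_{ij}<0, &\qquad \text{\emph{tight}: } g_{ij}=0 \text{ and } \partial_ig_{ij}\ne0.
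\end{array}
\]
We claim that for a tight pair, $j\in S$, $\partial_jg_{ij}\ne0$ on $C$, and $i,j$ are locked. By the implicit function theorem and Lemma \ref{lem:free}(b), there is a free set $C'\subseteq C$ on which $x_i=\psi(x_j)$, where $\psi$ is continuously differentiable on an open interval and $\psi'(x_j)=-\partial_jg_{ij}(\x)/\partial_ig_{ij}(\x)$ for $\x\in C'$. By (P1), $\psi$ is not constant on the interval $\pi_j(C')$. Hence $j\in S$, and $\partial_jg_{ij}$ is nonzero somewhere on $C$, and thus everywhere by (P2). It follows that $i,j$ are locked on $C'$, and so on $C$ by (P3). In particular, the kind of a pair within $S$ does not depend on the order of its ends.

\smallskip
\emph{Step 3: Phases and orientations.} Partition $S$ into classes of locked agents. For each class $W$, use one of its coordinates, or the negative of that coordinate, as a parameter $s$. The signs will be fixed in Step 4, and this step is valid for any choice. Let $I_W$ be the interior of the range of $s$ on $C$. For $i\in W$, we have $x_i=\xi_i(s)$ on $C$, where $\xi_i$ is continuously differentiable and $\xi_i'\neq0$. If $\x\in\R^n$ has $x_i$ in the interior of $\pi_i(C)$, we call $z_i=\xi_i^{-1}(x_i)\in I_W$ the \emph{phase} of agent $i$. At points of $C$, the agents of a class have equal phases.

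Choose $\xb\in C$ such that $\bar x_i$ is interior to $\pi_i(C)$ for all $i\in S$. Such a point is found by applying (P1) and Lemma \ref{lem:free}(b) to one coordinate at a time. Let $\bar z_i$ be the phases at $\xb$. For a tight pair in $W$, we have $g_{ij}(\xi_i(s),\xi_j(s))=0$ on $I_W$. Differentiating gives
\[
a_{ij}:=\xi_i'(\bar z_i)\,\partial_ig_{ij}(\xb)=-a_{ji}\neq0 .
\]
We give the pair the \emph{weight} $\kappa_{ij}=|a_{ij}|=\kappa_{ji}$.

Fix a closed ball $U$ around $\xb$ on which all phases are defined, and on which every function in (P2) that is nonzero at $\xb$ has no zero. By the mean value theorem, we can take $U$ so small that for every tight pair and every $\x\in U$,
\begin{equation}\label{eq:gap}
g_{ij}(\x)\ \text{ has the sign of }\ a_{ij}(z_i-z_j),\qquad |g_{ij}(\x)|\ge\tfrac12\kappa_{ij}|z_i-z_j|.
\end{equation}

An \emph{orientation} specifies, for each tight pair, which end \emph{leads} the other. We identify orientations with states of the tight links as follows: if $a_{ij}>0$, then $j$ leads $i$ when the link is on, and $i$ leads $j$ when it is off. Every $\x\in U$ thus defines an orientation $O(\x)$. By \eqref{eq:gap},
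\begin{equation}\label{eq:lead}
j\text{ leads }i\text{ in }O(\x)\quad\Longrightarrow\quad z_j\ge z_i .
\end{equation}

For an orientation $O$, let $G(O)$ consist of the permanent pairs and the tight pairs that are on in $O$. Consider the contribution of a tight pair to $\xi_i'(\bar z_i)\partial_ih_{G(O)}(\xb)$. If $a_{ij}>0$, it is $\kappa_{ij}$ when $j$ leads and $0$ otherwise. If $a_{ij}<0$, it is $0$ when $j$ leads and $-\kappa_{ij}$ otherwise. Hence there are constants $b_i$, independent of $O$, such that
\begin{equation}\label{eq:balance}
\xi_i'(\bar z_i)\,\partial_ih_{G(O)}(\xb)=\sum_{j\text{ leads }i}\kappa_{ij}-b_i,\qquad i\in S.
\end{equation}
We call $i$ \emph{balanced} in $O$ if \eqref{eq:balance} is zero. For $\x\in U$, the set $N_i(\x)$ differs from the set of neighbors of $i$ in $G(O(\x))$ only through idle pairs. Therefore $F_{i,N_i(\x)}(\xb)=\partial_ih_{G(O(\x))}(\xb)$. By (P2) and the choice of $U$, there is $c>0$ such that for all $\x\in U$ and $i\in S$,
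\begin{equation}\label{eq:dich}
\begin{cases}
F_{i,N_i(\x)}\text{ vanishes on all of }C&\text{if $i$ is balanced in }O(\x),\\
|F_{i,N_i(\x)}(\x)|\ge c&\text{otherwise.}
\end{cases}
\end{equation}

For $D\subseteq S$, let $\mathrm{in}_O(D)$ be the total weight of the tight pairs in which an agent outside $D$ leads an agent in $D$. We call $D$ \emph{closed} in $O$ if $\mathrm{in}_O(D)=0$. Intersections of closed sets are closed. If all agents of $D$ are balanced in $O$, then summing \eqref{eq:balance} over $D$ shows that $\sum_{i\in D}b_i$ equals $\mathrm{in}_O(D)$ plus the total weight of the tight pairs inside $D$. This is the usual count for orientations with prescribed degrees \cite{hakimi}. Consequently,
\begin{equation}\label{eq:count}
\text{all agents of $D$ are balanced in both $O$ and $O'$}\quad\Longrightarrow\quad \mathrm{in}_O(D)=\mathrm{in}_{O'}(D).
\end{equation}

\smallskip
\emph{Step 4: Choosing a level.} Fix a class $W$. We show that, for a suitable sign of its parameter, there are a run $\x^0,\dots,\x^T$ in $U$ and a level $\zeta$ such that the sets $A_k=\{i\in W:z_i^k>\zeta\}$ satisfy $A_0=\emptyset$, $A_T=W$, and, for all $k<T$:
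\begin{itemize}
\item[(L1)] Every agent in $A_k\triangle A_{k+1}$ is balanced in $O(\x^k)$.
\item[(L2)] Both $A_k$ and $A_{k+1}$ are closed in $O(\x^k)$.
\end{itemize}

Take a free subset of $C$ in the interior of $U$. By (P1), it contains two points at which the parameter of $W$ differs. Along a subsequence, the approximating runs lie in $U$ and approach these two points in the same order. Keep the parts of the runs between the two visits, and choose the sign of the parameter so that its value $s_0$ at the first point is less than its value $s_1$ at the second. We obtain runs in $U$ whose costs tend to zero, in which all initial phases in $W$ tend to $s_0$ and all final phases tend to $s_1$.

For such a run, call a level \emph{bad} if, for some $k<T$, it lies in a closed interval whose endpoints are either
\begin{itemize}
\item $z_i^k$ and $z_i^{k+1}$, where $i\in W$ is not balanced in $O(\x^k)$; or
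\item $z_i^{k+1}$ and $z_j^{k+1}$, where $\{i,j\}\in\mathcal G_k\triangle\mathcal G_{k+1}$ is a tight pair in $W$.
\end{itemize}
Each phase is a Lipschitz function of its coordinate on $U$. By \eqref{eq:dich}, an interval of the first type thus has length at most a constant times $|F_i^k\Delta_i^k|$. By \eqref{eq:gap}, an interval of the second type has length at most $2|g_{ij}(\x^{k+1})|/\kappa_{ij}$. Summing \eqref{eq:energy} over the run, we see that the measure of the bad levels is at most a constant times the cost, with a constant independent of the run. Since $s_0<s_1$, some run has a level $\zeta$ that is not bad and lies strictly above all initial phases and strictly below all final phases in $W$.

Property (L1) holds because $\zeta$ avoids the intervals of the first type. The set $A_k$ is closed in $O(\x^k)$ by \eqref{eq:lead}. Finally, consider a tight pair with $i\in A_{k+1}$ and $j\notin A_{k+1}$. Then $z_j^{k+1}\le\zeta<z_i^{k+1}$, so $i$ leads $j$ in $O(\x^{k+1})$. Since $\zeta$ avoids the intervals of the second type, the link did not switch, and $i$ also leads $j$ in $O(\x^k)$. This proves (L2).

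\smallskip
\emph{Step 5: Balancing all agents at once.} We prove by induction on $k$ that there is an orientation in which $A_k$ is closed and all its agents are balanced. This is trivial for $A_0=\emptyset$. Let $O$ be such an orientation for $A_k$, and set
\[
O'=O(\x^k),\qquad B=A_k\cap A_{k+1},\qquad D=A_k\setminus A_{k+1}.
\]
Let $\kappa(B,D)$ be the total weight of the tight pairs between $B$ and $D$. By (L2), $B$ is closed in $O'$. All these pairs are therefore led from $B$ in $O'$, and $\mathrm{in}_{O'}(D)\ge\kappa(B,D)$. The agents of $D$ are balanced in $O$, and also in $O'$ by (L1), so \eqref{eq:count} gives $\mathrm{in}_O(D)\ge\kappa(B,D)$. As $A_k$ is closed in $O$, only pairs led from $B$ contribute to $\mathrm{in}_O(D)$. The weights are positive, so every tight pair between $B$ and $D$ is led from $B$ in $O$. Hence $B$ is closed in $O$ as well.

It follows that $O$ and $O'$ agree on all tight pairs with exactly one end in $B$. Let $O''$ equal $O$ on the pairs inside $B$ and $O'$ on all other pairs. The pairs at an agent of $B$ are oriented as in $O$, so that agent is balanced in $O''$. The pairs at an agent of $A_{k+1}\setminus B$ are oriented as in $O'$, so that agent is balanced by (L1). The set $A_{k+1}$ is closed in $O''$ by (L2). This completes the induction.

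For $k=T$, we obtain an orientation that balances all of $W$. Every tight pair lies within one class, so these orientations combine into a single orientation $O^*$ that balances all of $S$. Let $G=G(O^*)$. Then $\partial_ih_G(\xb)=0$ for all $i\in S$, and (P2) gives $C\subseteq Z(G,S,\xb)$.
\end{proof}

\section{Convergence under Arbitrary Schedules}\label{sec:main}

Theorem \ref{thm:structure} rules out free sets when the partial critical sets are totally disconnected. Under (H1), those sets may contain segments, as they do in the HK model. In that case, we examine the first agents to cross the level $\zeta$ and show that one of them performs an averaging step, which cannot take it across.

\begin{theorem}\label{thm:main}
Consider the dynamics \eqref{eq:dyn} with scalar states, symmetric measurements, and second partial derivatives bounded by $m$. Assume (H1) or (H2).
\begin{itemize}
\item[(i)] For every compact $K\subset\R^n$ and $\epsilon>0$, there is $\delta>0$ such that, under every schedule and for all $l\ge k$,
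\[
\x^k\in K\ \text{ and }\ V(\x^k)-V(\x^l)<\delta\quad\Longrightarrow\quad\|\x^l-\x^k\|\le\epsilon .
\]
\item[(ii)] Under every schedule, either $\x^k$ converges or $\|\x^k\|\to\infty$. If $V$ has bounded sublevel sets, then every trajectory converges.
\item[(iii)] Suppose that $\x^k\to\x^*$. If $\sum_k\theta_i^k=\infty$, then $F_{i,N}(\x^*)=0$ for some set $N$ that equals $N_i(\x^k)$ infinitely often. If $\inf_{i,k}\theta_i^k>0$, then $\nabla h_G(\x^*)=0$ for every graph $G$ that equals $\mathcal G_k$ infinitely often.
\end{itemize}
\end{theorem}

\begin{proof}
By Lemmas \ref{lem:energy} and \ref{lem:free}(c), parts (i) and (ii) follow once we show that there is no free set. Under (H2), this is immediate from Theorem \ref{thm:structure} and Lemma \ref{lem:free}(a). Assume (H1), and suppose that a free set exists. We use the objects $C$, $S$, $O^*$, and $G=G(O^*)$ from the proof of Theorem \ref{thm:structure}.

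Every point of $C$ minimizes the convex function $h_G$ over the coordinates in $S$, with the other coordinates fixed. Thus, for $\x,\y\in C$,
\[
h_G(\y)-h_G(\x)-\nabla h_G(\x)^T(\y-\x)=0 .
\]
The same expression is nonnegative for each convex summand $\varphi$ of $h_G$, so it vanishes for each of them. Then $\y$ is a global minimizer of $\varphi(\cdot)-\nabla\varphi(\x)^T(\cdot)$, and $\nabla\varphi(\y)=\nabla\varphi(\x)$. Hence every $f_i'$, and every $\nabla g_{ij}$ with $\{i,j\}\in G$, is constant on $C$.

For $i\in S$, call the pair $\{i,j\}$ \emph{flat} if it is idle or belongs to $G$. In both cases $\partial_ig_{ij}$ is constant on $C$. We claim that the ends of a flat pair are locked. First, $j\in S$. Otherwise $f_i+g_{ij}(\cdot,\bar x_j)$ would have a constant derivative on the interval $\pi_i(C)$, contrary to (H1). An idle pair is then idle at both ends by Step 2, so $\nabla g_{ij}$ is constant on $C$ for every flat pair. Let $H$ be the convex hull of the projection of $C$ on the $(x_i,x_j)$-plane. The set on which the gradient of a convex function takes a given value is convex, so $f_i'$, $f_j'$, and $\nabla g_{ij}$ are constant on $H$. By (H1), $H$ contains no horizontal or vertical segment. Therefore $H$ is a segment of finite nonzero slope, which proves the claim.

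Now take any class $W$, with the run and the level $\zeta$ from Step 4. Let $k$ be the first time with $A_{k+1}\ne\emptyset$, so that $z_j^k\le\zeta$ for all $j\in W$. Let $D$ consist of the agents of $A_{k+1}$ whose phase at time $k$ is largest. By (L1), all agents of $D$ are balanced in $O(\x^k)$. By (L2) and \eqref{eq:lead}, $D$ is closed in $O(\x^k)$. By \eqref{eq:count}, it is also closed in $O^*$. Thus $O(\x^k)$ and $O^*$ agree on all tight pairs with exactly one end in $D$.

Fix $i\in D$, and let $j\in N_i(\x^k)$. If $j\notin D$, then the pair is permanent, idle, or tight and on in $O^*$, so it is flat. If $j\in D$, then $z_j^k=z_i^k$. In either case $j\in W$, and
\begin{equation}\label{eq:slide}
\partial_ig_{ij}\big(\xi_i(z_i^k),\xi_j(z_i^k)\big)=\partial_ig_{ij}\big(\xi_i(z_j^k),\xi_j(z_j^k)\big)=\partial_ig_{ij}\big(\xi_i(z_j^k),x_j^k\big).
\end{equation}
By \eqref{eq:dich}, $F_{i,N_i(\x^k)}$ vanishes at a point of $C$ where the parameter of $W$ equals $z_i^k$. The $i$th coordinate of that point is $x_i^k$. Subtracting this zero value from $F_i^k$ and using \eqref{eq:slide}, we obtain
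\[
F_i^k=\sum_{j\in N_i(\x^k)}\Big(\partial_ig_{ij}(x_i^k,x_j^k)-\partial_ig_{ij}\big(\xi_i(z_j^k),x_j^k\big)\Big)
=\sum_{j\in N_i(\x^k)}c_j\big(x_i^k-\xi_i(z_j^k)\big),
\]
where $c_j\in[0,m]$ because $0\le\partial_i^2g_{ij}\le m$. By \eqref{eq:dyn}, $x_i^{k+1}$ is then a convex combination of $\xi_i(z_i^k)$ and the points $\xi_i(z_j^k)$. All of these lie in the interval $\{\xi_i(s):s\in I_W,\ s\le\zeta\}$. Hence $z_i^{k+1}\le\zeta$, which contradicts $i\in A_{k+1}$. This proves (i) and (ii).

For (iii), note that $|F_i^k\Delta_i^k|\ge\theta_i^k(F_i^k)^2/(mn)$. Summing \eqref{eq:energy} gives $\sum_k\theta_i^k(F_i^k)^2<\infty$. If $\sum_k\theta_i^k=\infty$, then $F_i^k\to0$ along a subsequence, on which we may take $N_i(\x^k)$ to be constant. If $\inf_{i,k}\theta_i^k>0$, then $\nabla h_{\mathcal G_k}(\x^k)\to\boldsymbol0$. Both claims follow by continuity.
\end{proof}

\begin{remark}
Under the assumptions for convergence in Theorem \ref{thm:old}, both (H1) and (H2) hold. Moreover, each $f_i$ is coercive and each $g_{ij}$ is bounded below, so $V$ has bounded sublevel sets. Those assumptions therefore give convergence under every schedule. For $\theta_i^k\equiv\frac12$, part (iii) recovers the description of the limit in \cite{etesami} as a minimizer of some $h_G$. Example \ref{ex:leap} shows why the general description has to be made agent by agent. If $\sum_k\theta_i^k=\infty$ for all $i$ and no measurement vanishes at $\x^*$, then the network is eventually constant and $\x^*$ is a fixed point of \eqref{eq:dyn}.
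\end{remark}

\begin{example}
The trajectories of \eqref{eq:hk} stay between the smallest and the largest initial opinion. Hence the scalar inertial HK model converges for every choice of inertias, also with pairwise confidence bounds $\epsilon_{ij}=\epsilon_{ji}$. More generally, let the $f_i$ be convex, and for $i<j$ let $g_{ij}=\phi_{ij}(p_{ij}x_i+q_{ij}x_j)$, where $\phi_{ij}$ is strictly convex and $p_{ij},q_{ij}\ne0$. Assume the bounds of Section \ref{sec:model}. The signs are arbitrary, so interactions may be antagonistic and the updates need not be averages. Hypothesis (H1) holds, and every bounded trajectory converges.
\end{example}

\begin{example}
Suppose that on an open cube $\mathcal X$ the functions agree with polynomials, where $d_i=\deg f_i\ge2$ and $d_i>\deg g_{ij}$ for all $j$. This covers double-well costs $(x_i^2-1)^2$ with arbitrary quadratic measurements. Once the coordinates outside $S$ are fixed, the equation $\partial_ih_G=0$ expresses $x_i^{d_i-1}$ as a polynomial of smaller total degree. Modulo these equations for $i\in S$, the polynomials form a finite-dimensional space, so the system has finitely many solutions. By Theorem \ref{thm:structure} and Lemma \ref{lem:free}, every trajectory with a cluster point in $\mathcal X$ converges, under every schedule.
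\end{example}

\section{Counterexamples}\label{sec:counter}

In this section, we examine the assumptions of Theorem \ref{thm:main}. Symmetry cannot be dropped: the periodic orbit of Etesami and Touri \cite{et} solves \eqref{eq:dyn} with $m=1$, $\theta_i^k\equiv1$, $f_i=0$, and $g_{ij}=\frac12((x_i-x_j)^2-\epsilon_i^2)$. We now turn to the dimension of the states and to the strictness in (H1).

\subsection{Vector States}

For $x_i\in\R^d$, we read $\partial_i$ in \eqref{eq:dyn} as a gradient and assume that each $d\times d$ block of the Hessians has norm at most $m$. The proofs of Theorem \ref{thm:old} and Lemma \ref{lem:energy} carry over to this setting, but Theorem \ref{thm:main} does not. An agent can now move almost tangentially to a threshold surface, so links can switch at a cost of second order in the step. We use this to simulate a directed cycle, and we drive the agents with a small spiraling perturbation. That perturbation is inspired by the nonconvex ``Mexican hat'' examples for gradient methods \cite{ama,bl}, although every $h_G$ below is strongly convex.

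\begin{theorem}\label{thm:vector}
In each of the following cases, there are $C^\infty$ strongly convex private costs and $C^\infty$ convex symmetric measurements, all attaining their minima and with $m=4$, for which \eqref{eq:dyn} has a bounded trajectory that does not converge.
\begin{itemize}
\item[(a)] $d=3$, $n=3$, and the agents move one at a time in cyclic order, with $\theta_i^k=\frac12$ for the moving agent.
\item[(b)] $d=2$, $n=4$, and the schedule is suitably chosen with $\sum_k\theta_i^k=\infty$ for all $i$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Index the agents modulo 3, and give the pair $\{i,i+1\}$ the measurement $g(x_i,x_{i+1})$, where
\[
g(x,y)=\tfrac12\big(\|x-2y\|^2-1\big)=\|x-y\|^2+\tfrac12(1-\|x\|^2)-(1-\|y\|^2).
\]
For large $t$, define
\[
\gamma(t)=\big(r(t)\cos t,\ r(t)\sin t,\ 1/t\big),\qquad r(t)=\sqrt{1-t^{-2}-4e^{-2t}},\qquad \tau(t)=t+e^{-t}.
\]
Then $1-\|\gamma(t)\|^2=4e^{-2t}$ and $\|\gamma'(t)\|\to1$. Set $t_{k+1}=\tau(t_k)$ and $y_k=\gamma(t_k)$. We have $t_k\to\infty$ and $t_{k+1}-t_k\to0$, so the cluster points of $y_k$ form a circle. For $l=1,2$, we have $\|y_{k+l}-y_k\|=(l+o(1))e^{-t_k}$ as $t_k\to\infty$. Thus, if $t_0$ is large, then for all $k$,
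\begin{equation}\label{eq:onoff}
g(y_k,y_{k+1})=(-1+o(1))e^{-2t_k}<0,\qquad g(y_{k+2},y_k)=(2+o(1))e^{-2t_k}>0 .
\end{equation}
With $\tau^3$ denoting the third iterate of $\tau$, let
\[
v(t)=16\big(\gamma(t)-\gamma(\tau^3(t))\big)-2\big(\gamma(t)-\gamma(\tau(t))\big),\qquad
w(t)=-\int_t^\infty v(s)^T\gamma'(s)\,ds .
\]
These functions and all their derivatives are $O(e^{-t})$.

Let $\chi$ be smooth and compactly supported, with $\chi(x)=1$ for $\|x\|\le2$. Let $\eta$ be smooth, with $\eta=0$ on $(-\infty,0]$ and $\eta=1$ on $[1,\infty)$. Fix a large $t_*$. If the third coordinate of $x$ equals $1/t$ for some $t>t_*$, set
\[
P(x)=\chi(x)\,\eta(t-t_*)\,\big[w(t)+v(t)^T(x-\gamma(t))\big],
\]
and otherwise set $P(x)=0$. The derivatives of $P$ of order $l$ are $O(t^{2l}e^{-t})$, uniformly in $t_*$. Hence $P$ is $C^\infty$, and $\|\nabla^2P\|\le\frac14$ if $t_*$ is large. Since $w'=v^T\gamma'$, we have $\nabla P(\gamma(t))=v(t)$ for $t>t_*+1$. Take $f_i(x)=\frac12\|x\|^2+P(x)$ and $t_0>t_*+1$.

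Suppose that at time $k$ the moving agent $i$ is at $y_k$, and that agents $i+1$ and $i+2$ are at $y_{k+1}$ and $y_{k+2}$. By \eqref{eq:onoff}, the only neighbor of $i$ is $i+1$. Agent $i$ therefore moves to
\[
y_k-\tfrac1{16}\big(y_k+v(t_k)+y_k-2y_{k+1}\big)=y_{k+3}.
\]
By induction, this pattern persists from the initial state $(y_0,y_1,y_2)$, and the trajectory does not converge.

(b) Use the planar curve $\gamma(t)=\sqrt{1-4e^{-2t}}\,(\cos t,\sin t)$. Define $g$, $t_k$, $y_k$, $v$, $\chi$, $\eta$, and the measurements among agents $1,2,3$ as before, so that \eqref{eq:onoff} still holds. Agent 4, with state $u\in\R^2$, replaces the third coordinate. If the first coordinate of $u$ equals $1/t$ with $t>t_*$, set $P(x,u)=\chi(x)\eta(t-t_*)v(t)^Tx$, and otherwise set $P(x,u)=0$. Again $P$ is $C^\infty$, and both $|P|$ and $\|\nabla^2P\|$ are at most $\frac14$ for large $t_*$. Let all four private costs equal $\frac14\|\cdot\|^2$, and let
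\[
g_{i4}(x_i,u)=\tfrac14\|x_i\|^2+\tfrac14\|u\|^2+P(x_i,u)-1,\qquad i=1,2,3.
\]
These measurements are convex, and they are negative when $\|x_i\|,\|u\|\le1$.

Suppose that at time $k$ the first three agents are placed as in (a) and that $u=(1/t_k,0)$. The moving agent among the first three has two neighbors and the same force as in (a). With $\theta_i^k=\frac34$, it moves to $y_{k+3}$. The force on agent 4 is $(2/t_k+O(t_k^2e^{-t_k}),\,0)$. For large $t_0$, some $\theta_4^k\in(0,1)$ therefore moves it to $(1/t_{k+1},0)$ in the same step, and the pattern persists. Finally, $\theta_4^k=(8+o(1))(t_{k+1}-t_k)/t_k$, so $\sum_k\theta_4^k=\infty$.
\end{proof}

\subsection{Convexity without Strictness}

Bolte and Pauwels \cite{bp} showed that exact block minimization of a smooth convex function need not converge. The next example exhibits a related effect for \eqref{eq:dyn}. It shows that the second sentence of (H1) cannot be omitted, even when the network never changes.

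\begin{example}
Let $n=2$, $m=1$, and $f_1=f_2=0$, and write the state as $(x,y)$. Let $\sigma$ be smooth, with $\sigma=0$ on $[-1,1]$, $0\le\sigma''\le\frac12$, and $\sigma''(x)=\frac12$ for $|x|\ge2$. Let $\chi$ be smooth and compactly supported, with $\chi=1$ on $[-2,2]$. For a small $\beta>0$, set
\[
g_{12}(x,y)=\sigma(x)+\tfrac14y^2-1+\beta R(x,y),\qquad R(x,y)=\chi(x)\,e^{-1/y^2}\big(x-\sin(1/y)\big)^2,
\]
with $R(x,0)=0$. The first and second derivatives of $R$ are bounded by $Me^{-1/(2y^2)}$ for some constant $M$. For $|x|\ge2$, the Hessian of $g_{12}$ is $\frac12I+O(\beta)$. For $|x|\le2$, its diagonal entries are at least $2\beta e^{-1/y^2}$ and $\frac14$, and its off-diagonal entry has square at most $\beta^2M^2e^{-1/y^2}$. Hence, for small $\beta$, the function $g_{12}$ is convex and its second derivatives are bounded by 1. Also, $g_{12}<0$ and $y/4\le\partial_yg_{12}\le y$ on $[-1,1]\times(0,1]$.

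Start in that rectangle. Moving alone, agent 2 can reach any smaller positive value of $y$ in finitely many steps. Moving alone with $\theta_1^k=1$, agent 1 stays in $[-1,1]$ and approaches $\sin(1/y)$. Let agent 2 stop successively at values tending to zero at which $\sin(1/y)$ is alternately $1$ and $-1$. At each stop, let agent 1 move until it is within $\frac12$ of $\sin(1/y)$. The resulting trajectory is bounded and does not converge.
\end{example}

\section{Conclusions}\label{sec:concl}

We showed that for scalar states, the convergence theorem of \cite{etesami} holds under every update schedule, with steps up to twice as large. For trajectories with a cluster point, strict convexity of the private costs can be replaced by (H1), which covers the HK model, and convexity can be replaced altogether by (H2). The proof charges each link switch to the Lyapunov function and uses the order of the real line to recover one undirected network from the agents' inconsistent views. With vector states, the same dynamics can fail to converge, even under cyclic updates in $\R^3$.

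Our argument obtains $\delta$ in Theorem \ref{thm:main} by compactness and gives no explicit bound. It would be useful to find such a bound for strongly convex costs. Other directions are to allow agents to act on outdated states, and to determine which measurement functions give convergence under every schedule when the states are vectors.

\end{document}
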